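# A Derivative-Free Proof of the Privacy-Utility Slope Formula for Finite Alphabets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of a theorem of Sreekumar and Gündüz on rate-constrained data release. The theorem concerns finite alphabets, any positive rate, and an observation that is not independent of the useful variable. It states that the optimal ratio of utility to leakage tends, as the leakage vanishes, to the supremum of a ratio of Kullback-Leibler divergences. The standard argument for formulas of this kind expands mutual information to first order. We replace the expansion by two exact inequalities, both obtained by discarding a non-negative term from the same identity. They settle the rate constraint, the leakage constraint, the existence of the limit and the case of infinite slope together. No differentiation, time-sharing or cardinality bound is used.**

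## I. Introduction

An agent holds a random variable (r.v.) $X$ and uses it to generate a r.v. $U$, which is sent to a utility provider. Two further r.v.'s are correlated with $X$: a useful one, $Y$, and a private one, $S$. All three take finitely many values. The release $U$ has *rate* $I(X;U)$, *utility* $I(Y;U)$ and *leakage* $I(S;U)$. The best utility at rate $R$ and leakage $\Omega$ is

$$J(\mathbf{p}_{SXY},R,\Omega):=\sup\left\{I(Y;U):\ \begin{matrix} I(X;U)\le R,\ \ I(S;U)\le\Omega,\\ (S,Y)-X-U\end{matrix}\right\}. \tag{1}$$

This problem was posed by Sreekumar and Gündüz [1]. Their main theorem [1, Theorem 4] evaluates the limit of $J(\mathbf{p}_{SXY},R,\Omega)/\Omega$ as $\Omega\to0^+$, when $R$, $I(Y;X)$ and $I(S;X)$ are positive. It is stated in [1] without proof, and we know of no published proof of the full statement. We therefore compare our proof with the argument known for its special cases, which can be adapted to (1).

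The case $S=X$ is the *information bottleneck* [2]. For this case, Anantharam, Gohari, Kamath and Nair [3, Theorem 4] show that the supremum of $I(Y;U)/I(X;U)$ equals the supremum of the corresponding ratio of divergences. Their result is extended to general alphabets in [4, Appendix B]. The case $Y=X$, $R\ge H(X)$ is the *privacy funnel* [5], whose behaviour at the origin is studied in [6] and [7]. Both slopes are recorded in [8, Theorem 4]. The underlying link between comparisons of mutual informations and of divergences goes back to Körner and Marton [9]; see also [10, Proposition 4].

The closest earlier proof is that of [3]. It uses a binary $U$ that produces a chosen posterior $\mathbf{q}_X$ with small probability $\epsilon$, and a compensating posterior $\mathbf{r}_X$ otherwise. For $Z\in\{S,X,Y\}$, in the notation given below,

$$I(Z;U)=\epsilon D(\mathbf{q}_Z\|\mathbf{p}_Z)+(1-\epsilon)D(\mathbf{r}_Z\|\mathbf{p}_Z). \tag{2}$$

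The work lies in showing that the last term is $o(\epsilon)$. In [3] this is done by differentiating the entropies in $\epsilon$. The outcome is a supremum of ratios, which can then be turned into a slope by time-sharing.

Our observation is that the last term of (2) need not be estimated. The same quantity is also given by

$$I(Z;U)=\epsilon D(\mathbf{q}_Z\|\mathbf{r}_Z)-D(\mathbf{p}_Z\|\mathbf{r}_Z), \tag{3}$$

and the remainders in (2) and (3) have opposite signs. We drop the first to bound the utility from below, and the second to bound the rate and the leakage from above. Taking $\epsilon$ proportional to $\Omega$ then gives the limit directly. The only analytic facts needed are Gibbs' inequality and the continuity of the logarithm.

The ingredients are classical. The binary release and the averaging argument for the converse are those of [3]. Equation (3) is an instance of Topsøe's identity [11], also known as the golden formula. Measuring divergence from the output law of the idle symbol is the device behind Verdú's converse for capacity per unit cost [12]. Our contribution is to apply that device in the achievability part, where it removes the first-order expansion.

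### A. Notations

Probability mass functions (p.m.f.'s) are column vectors, and $\mathbf{p}_{Z|X}$ is the column-stochastic matrix of the channel from $X$ to $Z$. A p.m.f. is *positive* if all its entries are positive. After deleting symbols of probability zero, $\mathbf{p}_S$, $\mathbf{p}_X$ and $\mathbf{p}_Y$ are positive. For a p.m.f. $\mathbf{q}_X$ and $Z\in\{S,X,Y\}$, we put $\mathbf{q}_Z:=\mathbf{p}_{Z|X}\mathbf{q}_X$, and likewise for other letters. Thus $\mathbf{q}_Z$ is positive whenever $\mathbf{q}_X$ is. The Kullback-Leibler divergence is $D(\mathbf{q}\|\mathbf{r}):=\sum_z\mathbf{q}(z)\log\frac{\mathbf{q}(z)}{\mathbf{r}(z)}$. By Gibbs' inequality, it is non-negative and vanishes only if $\mathbf{q}=\mathbf{r}$. The null space of a matrix $A$ is $\mathcal{N}(A)$.

The alphabet of $U$ is unrestricted. We write $\mathbf{p}_{Z|U}$ for the random p.m.f. with entries $\Pr(Z=z\mid U)$, so that

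$$I(Z;U)=\mathbb{E}\left[D(\mathbf{p}_{Z|U}\|\mathbf{p}_Z)\right]. \tag{4}$$

Under $(S,Y)-X-U$, we have $\mathbf{p}_{Z|U}=\mathbf{p}_{Z|X}\mathbf{p}_{X|U}$ almost surely.

## II. Binary Data Release

The following proposition bounds the rate, the utility and the leakage of a binary release at once.

**Proposition 1.** *Let $\mathbf{p}_X=\epsilon\mathbf{q}_X+(1-\epsilon)\mathbf{r}_X$, where $0<\epsilon<1$, $\mathbf{q}_X$ is a p.m.f. and $\mathbf{r}_X$ is a positive p.m.f. Then there is a binary r.v. $U$ with $(S,Y)-X-U$ such that, for each $Z\in\{S,X,Y\}$,*

$$\epsilon D(\mathbf{q}_Z\|\mathbf{p}_Z)\ \le\ I(Z;U)\ \le\ \epsilon D(\mathbf{q}_Z\|\mathbf{r}_Z). \tag{5}$$

*Proof:* On observing $X=x$, release $U=1$ with probability $\epsilon\mathbf{q}_X(x)/\mathbf{p}_X(x)\in[0,1]$, and $U=0$ otherwise. Then $\Pr(U=1)=\epsilon$, and $Z$ has law $\mathbf{q}_Z$ given $U=1$ and law $\mathbf{r}_Z$ given $U=0$. For any positive p.m.f. $\mathbf{t}$ on the alphabet of $Z$, averaging $\log\frac{\mathbf{p}_{Z|U}}{\mathbf{t}}=\log\frac{\mathbf{p}_{Z|U}}{\mathbf{p}_Z}+\log\frac{\mathbf{p}_Z}{\mathbf{t}}$ over $(Z,U)$ gives

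$$\epsilon D(\mathbf{q}_Z\|\mathbf{t})+(1-\epsilon)D(\mathbf{r}_Z\|\mathbf{t})=I(Z;U)+D(\mathbf{p}_Z\|\mathbf{t}).$$

The choices $\mathbf{t}=\mathbf{p}_Z$ and $\mathbf{t}=\mathbf{r}_Z$ give (2) and (3). Since $D\ge0$, (5) follows. ■

## III. Privacy-Utility Trade-off

As in [1], let

$$\Lambda^*:=\sup_{\mathbf{q}_X:\ \mathbf{q}_Y\ne\mathbf{p}_Y}\frac{D(\mathbf{q}_Y\|\mathbf{p}_Y)}{D(\mathbf{q}_S\|\mathbf{p}_S)}, \tag{6}$$

where a ratio with zero denominator is read as $\infty$. If $I(Y;X)>0$, some point mass $\mathbf{q}_X$ has $\mathbf{q}_Y\neq\mathbf{p}_Y$, so the supremum is over a non-empty set. The next result is [1, Theorem 4], without its hypothesis $I(S;X)>0$, which the proof does not need.

**Theorem 2.** *Let $S$, $X$ and $Y$ have finite alphabets, with $I(Y;X)>0$. For every $R>0$, the following limit exists in $[0,\infty]$, and*

$$\lim_{\Omega\to0^+}\frac{J(\mathbf{p}_{SXY},R,\Omega)}{\Omega}=\Lambda^*. \tag{7}$$

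*Proof:* We first show that $J(\mathbf{p}_{SXY},R,\Omega)\le\Lambda^*\Omega$ for all $\Omega>0$. We may suppose that $\Lambda^*<\infty$. By (6), every p.m.f. $\mathbf{q}_X$ then satisfies

$$D(\mathbf{q}_Y\|\mathbf{p}_Y)\le\Lambda^*D(\mathbf{q}_S\|\mathbf{p}_S),$$

the case $\mathbf{q}_Y=\mathbf{p}_Y$ being trivial. For $U$ feasible in (1), put $\mathbf{q}_X=\mathbf{p}_{X|U}$ and take expectations. By (4), $I(Y;U)\le\Lambda^*I(S;U)\le\Lambda^*\Omega$.

For the other direction, fix $\mathbf{q}_X$ with $\mathbf{q}_Y\ne\mathbf{p}_Y$ and a number $b>D(\mathbf{q}_S\|\mathbf{p}_S)$. For $0<\Omega<b$, set

$$\epsilon:=\frac{\Omega}{b},\qquad \mathbf{r}_X:=\frac{\mathbf{p}_X-\epsilon\mathbf{q}_X}{1-\epsilon}.$$

The entries of $\mathbf{r}_X$ sum to one, and $\mathbf{r}_X\to\mathbf{p}_X$ as $\Omega\to0^+$. Hence $\mathbf{r}_X$ is a positive p.m.f. for small $\Omega$, and $D(\mathbf{q}_Z\|\mathbf{r}_Z)\to D(\mathbf{q}_Z\|\mathbf{p}_Z)<\infty$ for $Z\in\{S,X\}$. So, for all sufficiently small $\Omega$, the r.v. $U$ of Proposition 1 satisfies

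$$\begin{aligned}
I(X;U)&\le\epsilon D(\mathbf{q}_X\|\mathbf{r}_X)\le R,\\
I(S;U)&\le\epsilon D(\mathbf{q}_S\|\mathbf{r}_S)\le\epsilon b=\Omega,\\
I(Y;U)&\ge\epsilon D(\mathbf{q}_Y\|\mathbf{p}_Y).
\end{aligned} \tag{8}$$

Thus $U$ is feasible in (1), and

$$\liminf_{\Omega\to0^+}\frac{J(\mathbf{p}_{SXY},R,\Omega)}{\Omega}\ge\frac{D(\mathbf{q}_Y\|\mathbf{p}_Y)}{b}.$$

As $b$ decreases to $D(\mathbf{q}_S\|\mathbf{p}_S)$, the right side tends to the ratio in (6), whether that ratio is finite or infinite. Taking the supremum over $\mathbf{q}_X$ proves (7). ■

Since the release in (8) is binary, the theorem is unchanged under the restriction $|\mathcal{U}|\le|\mathcal{X}|+2$ used in [1]. Its rate is $O(\Omega)$, so the same proof gives (7) when $R$ is replaced by any $R(\Omega)$ with $R(\Omega)/\Omega\to\infty$.

Proposition 1 also decides when positive utility is possible under *perfect privacy*, i.e., at $\Omega=0$. This is not needed for Theorem 2. We include it because the criterion printed in [1, Proposition 2(i)] requires a small correction. The perturbation below is the one used in [1], and the corrected criterion is in essence that of [13, Proposition 1].

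**Proposition 3.** *For finite alphabets and $R>0$, we have $J(\mathbf{p}_{SXY},R,0)>0$ if and only if $\mathcal{N}(\mathbf{p}_{S|X})\not\subseteq\mathcal{N}(\mathbf{p}_{Y|X})$.*

*Proof:* Suppose that $(S,Y)-X-U$ and $I(S;U)=0<I(Y;U)$. By (4), $\mathbf{p}_{S|U}=\mathbf{p}_S$ almost surely, while $\mathbf{p}_{Y|U}\ne\mathbf{p}_Y$ with positive probability. So some realization of $\mathbf{p}_{X|U}-\mathbf{p}_X$ lies in $\mathcal{N}(\mathbf{p}_{S|X})\setminus\mathcal{N}(\mathbf{p}_{Y|X})$.

Conversely, let $\mathbf{a}$ lie in this set. Its entries sum to zero, because the columns of $\mathbf{p}_{S|X}$ sum to one. For small $\theta>0$, apply Proposition 1 with $\epsilon=1/2$, $\mathbf{q}_X=\mathbf{p}_X+\theta\mathbf{a}$ and $\mathbf{r}_X=\mathbf{p}_X-\theta\mathbf{a}$. Since $\mathbf{q}_S=\mathbf{r}_S$ and $\mathbf{q}_Y\ne\mathbf{p}_Y$, (5) gives $I(S;U)=0<I(Y;U)$. It also gives $I(X;U)\le\frac12D(\mathbf{q}_X\|\mathbf{r}_X)\le R$ once $\theta$ is small enough. ■

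The condition in [1] is $\mathcal{N}(\mathbf{p}_{S|X})\cap\mathcal{N}(\mathbf{p}_{Y|X})^\perp\ne\{\mathbf{0}\}$. It implies the condition of Proposition 3, but is strictly stronger, as the example of [1] itself shows.

**Example 1.** *In [1, Example 1], $X$ is uniform on four symbols, and $\mathcal{N}(\mathbf{p}_{S|X})$ consists of the vectors $(\alpha,-\alpha,\beta,-\beta)^T$. The r.v. $Y$ is binary, and $\Pr(Y=0\mid X=x)$ takes the values $0.4,\ 0.2,\ 0.3,\ 0.1$. Since $(1,-1,0,0)^T\notin\mathcal{N}(\mathbf{p}_{Y|X})$, we have $J(\mathbf{p}_{SXY},R,0)>0$ for all $R>0$. However, the zero-sum vectors in the row space $\mathcal{N}(\mathbf{p}_{Y|X})^\perp$ are the multiples of $(3,-1,1,-3)^T$, and only $\mathbf{0}$ among them lies in $\mathcal{N}(\mathbf{p}_{S|X})$.*
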